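# Inference for Multivariate Normal Mixtures of Growing Order and Dimension: The Consistency Threshold for Additive Covariance Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract:** The likelihood of a normal mixture with free component covariances is unbounded. A penalty on the covariances is known to restore consistency when the number of components $p$ and the dimension $d$ are fixed. We determine how fast $p$ and $d$ may grow together with the sample size $n$. Error is measured by the Hellinger distance between mixture densities. The fitted parameters are unrestricted, and the true ones obey a logarithmic size bound. For an explicit class of penalties, the penalized maximum likelihood estimator is strongly consistent when $pd\{d\log\log(3p)+\log p\}=o(n)$. For $d\ge2$ this condition cannot be weakened: when it fails, no nonrandom penalty that is additive in the component covariances gives consistency for all such true mixtures. The iterated logarithm is caused by spurious clusters, which need not be nearly singular.

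*Key words and phrases:* Growing dimension, Hellinger distance, normal mixture, penalized maximum likelihood, spurious cluster, strong consistency.

## 1. Introduction

Finite normal mixtures are a standard tool for clustering and density estimation (McLachlan and Peel, 2000). They are often fitted with many variables and many components, and one would like to know how large a sample the likelihood method then needs.

Let $\phi(x;\mu,\Sigma)$ be the normal density on $\mathbb R^d$, and let $\phi_0=\phi(\cdot\,;0,I)$. A mixture of order $p$ has density $f_G=\sum_{j=1}^p\pi_j\phi(\cdot\,;\mu_j,\Sigma_j)$, with $G$ in
$$\Gamma=\Big\{(\pi_j,\mu_j,\Sigma_j)_{j\le p}:\ \pi_j\ge0,\ \sum_j\pi_j=1,\ \mu_j\in\mathbb R^d,\ \Sigma_j\text{ positive definite}\Big\}.$$
We observe a random sample $X_1,\dots,X_n$ from $f_0=f_{G_0}$ with $G_0\in\Gamma$, so the true order may be smaller than $p$. For $p\ge2$ the log-likelihood $l_n(G)=\sum_i\log f_G(X_i)$ is unbounded (Kiefer and Wolfowitz, 1956). One remedy is to constrain the variances (Hathaway, 1985). Another is to maximize
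$$pl_n(G)=l_n(G)+p_n(G)$$
for a penalty $p_n$. When $\sup_\Gamma pl_n$ is finite, we call any estimator that comes within $o(n)$ of it a penalized maximum likelihood estimator (PMLE).

Following Ciuperca, Ridolfi and Idier (2003), Chen, Tan and Zhang (2008) proved that the PMLE is strongly consistent for $d=1$ and any fixed $p$ at least as large as the true order. Tanaka (2009) allowed weaker penalties and other location-scale kernels when the order is known. Chen and Tan (2009) and Alexandrovich (2014) treated a fixed dimension $d$; see Chen (2017) for a review. Likelihood bounds that allow the order to grow have been obtained from bracketing entropy on bounded parameter sets (Genovese and Wasserman, 2000; Maugis and Michel, 2011). Outside the likelihood framework, Ashtiani et al. (2020) showed that order $pd^2$ observations are necessary, and sufficient up to polylogarithmic factors, with no restriction on $G_0$. Lecestre (2023) gave related bounds for $\rho$-estimators.

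In this paper $p$, $d$ and $G_0$ may all depend on $n$. Let $\|\log\Sigma\|_1$ be the sum of the absolute logarithms of the eigenvalues of $\Sigma$, and put
$$\Lambda(G)=\max_j\big\{\|\log\Sigma_j\|_1+\log(1+|\mu_j|)\big\},\qquad \mathcal G(\kappa)=\{G\in\Gamma:\Lambda(G)\le\kappa(d+\log p)\}.$$
We assume that $G_0\in\mathcal G(\kappa)$ for a constant $\kappa$, which need not be known. This allows means that are exponentially large in $d$, and it requires neither separated components nor a lower bound on the weights. The loss is $h^2(f_G,f_0)$, where $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The critical sample size is
$$D=pd\{d\log\log(3p)+\log p\}.\tag{1.1}$$

If $D=o(n)$, the PMLE is strongly consistent under three conditions on the penalty (Theorem 2). For fixed $p$, $d$ and $G_0$ the mixing distribution also converges, which contains the theorem of Chen, Tan and Zhang (2008). If $d\ge2$ and $D\ne o(n)$, every nonrandom penalty of the form $\sum_j\tilde p_n(\Sigma_j)$ fails for some sequence of true mixtures (Theorem 5). The function $\tilde p_n$ is arbitrary and may equal $-\infty$, so eigenvalue floors and covariance sieves are included.

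Section 2 contains technical lemmas. Section 3 proves consistency, and Section 4 proves that the growth condition is necessary. Section 5 lists what is left open.

## 2. Technical Lemmas

Throughout, $C$ denotes an absolute constant that may change from line to line, $|\Sigma|$ is a determinant, and
$$m=d+1,\qquad J(\Sigma)=\log|I+\Sigma^{-1}|.$$
The affinity $A(f,g)=\int\sqrt{fg}$ is concave and subadditive in each argument. For positive definite matrices of the same size, let
$$B(R,R')=\log|(R+R')/2|-\tfrac12\log|R|-\tfrac12\log|R'|.$$
This function is invariant under congruence and inversion, and $\sqrt B$ is a metric (Sra, 2016, Theorem 3.1).

As in Hosseini and Sra (2015), we combine the mean and covariance in one matrix. For $y=(1,x^\top)^\top$ and a positive definite $m\times m$ matrix $R$, put
$$\psi_R(x)=e^{1/2}(2\pi)^{-d/2}|R|^{1/2}\exp(-y^\top Ry/2).$$
Define $Q=Q(\mu,\Sigma)$ by $y^\top Qy=1+(x-\mu)^\top\Sigma^{-1}(x-\mu)$. Then $\psi_Q=\phi(\cdot\,;\mu,\Sigma)$ and $\psi_I=\phi_0$.

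**Lemma 1.** *Let $Q=Q(\mu,\Sigma)$ and $Q'=Q(\mu',\Sigma')$, and let $R,R'$ be positive definite. Then $\psi_R$ is bounded by a normal density whose inverse covariance is the lower right $d\times d$ block of $R$. Moreover,*
$$A(\psi_R,\psi_{R'})\le e^{-B(R,R')/2},\tag{2.1}$$
$$B(Q,Q')=B(\Sigma,\Sigma')+\log\{1+\tfrac12(\mu-\mu')^\top(\Sigma+\Sigma')^{-1}(\mu-\mu')\},\tag{2.2}$$
$$B(R,R')\le B(R,I)+B(R',I)+m,\tag{2.3}$$
$$\phi(x;\mu,\Sigma)\le e^{J(\Sigma)-B(Q,I)}\,V(x),\qquad V(x)=(2\pi)^{-d/2}(1+|x|^2/2).\tag{2.4}$$

*Proof.* Completing the square gives $y^\top Ry=s+(x-\mu_R)^\top\Sigma_R^{-1}(x-\mu_R)$ with $s>0$ and $|R|=s/|\Sigma_R|$. Hence $\psi_R=(se^{1-s})^{1/2}\phi(\cdot\,;\mu_R,\Sigma_R)$, and $se^{1-s}\le1$. Since $\sqrt{\psi_R\psi_{R'}}=e^{-B(R,R')/2}\psi_{(R+R')/2}$, we get (2.1).

Affine maps of $x$ act on $Q$ by congruence, so in (2.2) we may take $Q'=I$. The blocks of $Q^{-1}$ are $1$, $\mu$ and $\Sigma+\mu\mu^\top$. Thus $|I+Q^{-1}|=2|I+\Sigma|(1+u/2)$ with $u=\mu^\top(I+\Sigma)^{-1}\mu$, which proves (2.2). Inequality (2.3) follows from $|R+R'|\le|I+R||I+R'|$.

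Finally, let $q(x)=(x-\mu)^\top\Sigma^{-1}(x-\mu)$. Then $u=\min_x\{|x|^2+q(x)\}$, so $1+u/2\le(1+|x|^2/2)e^{q(x)/2}$. By (2.2), $|\Sigma|^{-1/2}/(1+u/2)=2^{-d}e^{J(\Sigma)-B(Q,I)}$. These two facts give (2.4). ∎

Working with one eigenvalue at a time in (2.2), we find for each component of $G$ that
$$B(Q,I)\le2\Lambda(G),\qquad J(\Sigma)\le2B(Q,I)+2d.\tag{2.5}$$
The next lemma replaces a nearly singular component by a moderate one.

**Lemma 2.** *For every normal density $\phi$ and every $T>0$, there is a normal density $\phi^\circ\ge\min(\phi,e^T\phi_0)$ whose covariance satisfies $J(\Sigma^\circ)\le4T+3m$.*

*Proof.* Write $\phi=\psi_Q$. If $B(Q,I)\le2T$, take $\phi^\circ=\phi$. Otherwise put $Q_t=tQ+(1-t)I$ and $\beta(t)=\log|Q_t|-t\log|Q|$. Since $\beta(0)=0$ and $\beta(1/2)=B(Q,I)$, some $t\in(0,1/2)$ has $\beta(t)=2T$. Then
$$\psi_{Q_t}=e^T\phi^t\phi_0^{1-t}\ge\min(\phi,e^T\phi_0).$$
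Let $\phi^\circ\ge\psi_{Q_t}$ be the normal density given by Lemma 1. For an eigenvalue $q$ of $Q$, set $q_t=1-t+tq\ge1/2$. We have $t\log q\le t\log(q_t/t)\le\frac12\log(1+q_t)+1/e$ and $\log q_t\ge\log(1+q_t)-\log3$. Hence $\log(1+q_t)\le2(\log q_t-t\log q)+3$. Summing gives $J(\Sigma^\circ)\le\log|I+Q_t|\le4T+3m$. ∎

Let $\nu_{Q,a}$ be the Wishart distribution with $2a$ degrees of freedom and mean $Q$. Let $\Pi_{Q_0,b}$ have density proportional to $\exp\{-2bB(R,Q_0)\}$ with respect to the invariant measure $|R|^{-(m+1)/2}dR$. We write KL for the Kullback–Leibler divergence.

**Lemma 3.** *Let $a\ge b\ge m$, $\zeta=m^2/(2a)$ and $R\sim\nu_{Q,a}$. For all $x$ and all positive definite $Q_0$,*
$$E\log\psi_R(x)\ge\log\psi_Q(x)-\zeta,\qquad EB(R,Q_0)\le B(Q,Q_0)+\zeta,$$
$$\mathrm{KL}(\nu_{Q,a}\,\|\,\Pi_{Q_0,b})\le m^2\log(2ea/b)+2bB(Q,Q_0).$$

*Proof.* We use the multivariate gamma and beta integrals (Muirhead, 1982, Chapters 2 and 3). Let $H(a)=(a/e)^{ma}/\Gamma_m(a)$, where $\Gamma_m$ is the multivariate gamma function. The digamma function at $x>1/2$ exceeds $\log(x-1/2)$. Hence, for $a\ge m$,
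$$0\le\log|Q|-E\log|R|=(\log H)'(a)\le-\sum_{i=1}^m\log\{1-i/(2a)\}\le m^2/a.$$
Together with $ER=Q$ and the concavity of $\log|\cdot|$, this proves the first two claims.

With respect to the invariant measure, $\nu_{Q,a}$ has density $a^{ma}|Q^{-1}R|^ae^{-a\,\mathrm{tr}(Q^{-1}R)}/\Gamma_m(a)\le H(a)$. The normalizing constant of $\Pi_{Q_0,b}$ is $4^{mb}\Gamma_m(b)^2/\Gamma_m(2b)=H(2b)/H(b)^2$. The divergence is therefore at most
$$\log\frac{H(a)}{H(b)}+\log\frac{H(2b)}{H(b)}+2b\{B(Q,Q_0)+\zeta\}.$$
Integrating the bound on $(\log H)'$ completes the proof. ∎

The remaining facts are used in Section 4. Let $\vartheta$ be the angle between a fixed direction and a uniformly random direction in $\mathbb R^k$, $k\ge2$. Then $\sin^2\vartheta$ has the Beta$((k-1)/2,1/2)$ distribution, which is stochastically larger than Beta$((k-1)/2,1)$. Hence
$$P(|\sin\vartheta|\le t)\le t^{k-1}.\tag{2.6}$$

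**Lemma 4.** *Let $O$ be a Haar distributed $r\times r$ orthogonal matrix, $r\ge2$. For $0<z<1$, integers $k\ge1$ and $0<\delta<1/2$,*
$$E|I-zO|^{-k}\le(1-z^2)^{-k^2},\qquad P(\|O-I\|_F^2\le\delta r)\le2^r(2\delta)^{r\lfloor r/2\rfloor/4}.$$

*Proof.* By Molien's formula, the coefficient of $z^j$ in $E|I-zO|^{-k}$ is the dimension of the space of orthogonally invariant homogeneous polynomials of degree $j$ in $k$ vectors. Every such invariant is a polynomial in the $k(k+1)/2\le k^2$ inner products (Weyl, 1939, Chapter II). This proves the first bound.

If $\|O-I\|_F^2\le\delta r$, some $\lfloor r/2\rfloor$ columns satisfy $|Oe_i-e_i|^2\le2\delta$. There are at most $2^r$ choices of these columns. Reveal them in turn. Each is uniform on the unit sphere of a subspace of dimension at least $r/2+1$, and its angle with the projection of $e_i$ on that subspace must satisfy $\sin^2\vartheta\le2\delta$. Now apply (2.6). ∎

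## 3. Strong Consistency of the PMLE

### 3.1 Conditions on penalty functions

We use the following conditions.

- **C1.** $p_n(G)=\sum_{j=1}^p\tilde p_n(\Sigma_j)$, where $\tilde p_n$ takes values in $[-\infty,\infty)$.
- **C2.** $p_n(G_0)\ge-o(n)$.
- **C3.** $\tilde p_n(\Sigma)\le c_n-4mJ(\Sigma)$ for all $\Sigma$, where $pc_n=o(n)$.

In this section the penalty may depend on the data, provided that the conditions hold almost surely for large $n$.

Suppose that $D=o(n)$. By (2.5), the penalty
$$\tilde p_n(\Sigma)=-4(d+1)\log|I+\Sigma^{-1}|\tag{3.1}$$
satisfies C1–C3 for every $\kappa$ and every sequence $G_0\in\mathcal G(\kappa)$. The conjugate penalty $-d\{\mathrm{tr}(\Sigma^{-1})+\log|\Sigma|-d\}$ satisfies C3 with $c_n=Cd^2$. It satisfies C2 when the true eigenvalues stay in a compact subset of $(0,\infty)$.

For $d=1$ and fixed $p$ and $G_0$, the conditions of Chen, Tan and Zhang (2008) imply ours. They require $\tilde p_n\le o(n)$ everywhere, $\tilde p_n=o(n)$ at each fixed $\sigma$, and $\tilde p_n\le4(\log n)^2\log\sigma$ when $\sigma$ is below a constant multiple of $1/n$. Above that level, $J(\sigma^2)=O(\log n)$.

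### 3.2 A uniform bound for the likelihood

Let $Q_j$ and $Q_{0k}$ be the matrices of the components of $G$ and $G_0$. Put $B_*(R)=\min_kB(R,Q_{0k})$ and $B_j=B_*(Q_j)$.

**Theorem 1.** *Let $n\ge pm^2$, $G_0\in\Gamma$ and $t>0$. With probability at least $1-e^{-t}$, every $G\in\Gamma$ satisfies*
$$\begin{aligned}l_n(G)-l_n(G_0)\le{}&-\frac n2h^2(f_G,f_0)+4m\sum_jJ(\Sigma_j)+Cm^2\sum_j\log\{1+\min(B_j,\log p)\}\\&+Cpm\Big\{m\log\frac{en}{pm^2}+\log p+\Lambda(G_0)\Big\}+2t.\end{aligned}$$

The proof starts from an information inequality of the kind in Zhang (2006), applied to a random perturbation of $G$. Such perturbations are familiar from margin bounds in classification (Langford and Shawe-Taylor, 2002). Here the convexity of the log-sum-exp function makes bracketing unnecessary.

*Proof.* Put $N=n/m^2\ge p$, $L=\log(eN)$ and $\Lambda=\Lambda(G_0)$.

*Step 1. A prior.* We have $\sqrt{\phi(\cdot\,;\mu,\Sigma)}=(8\pi)^{d/4}|\Sigma|^{1/4}\phi(\cdot\,;\mu,2\Sigma)$, so Jensen's inequality gives
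$$A(V,\phi(\cdot\,;\mu,\Sigma))\le2^{d/2}|\Sigma|^{1/4}(1+|\mu|^2/2+\mathrm{tr}\,\Sigma)^{1/2}.$$
We can therefore choose $T=C(d+\Lambda+L)$ so that $A(e^{-T}V,f_0)\le1/N$.

Define a distribution $\Pi$ for $\xi=(w_j,k_j,b_j,R_j)_{j\le p}$, independently over $j$, as follows. Let $P(w_j=i/N)=1/\{(i+1)(i+2)\}$ for $i=0,1,\dots$. Independently, let $k_j$ be uniform on $\{1,\dots,p\}$ and $b_j$ uniform on $\{m,\dots,m^2\}$. Given these, let $R_j\sim\Pi_{Q_{0k_j},b_j}$. Set
$$g_\xi=e^{-T}V+\sum_j\{w_j+e^{B_*(R_j)-3L}\}\psi_{R_j}.$$
By (2.1), $A(e^{B_*(R)-3L}\psi_R,f_0)\le N^{-3/2}\sqrt p\le1/N$. Hence
$$A(g_\xi,f_0)\le A\Big(\sum_jw_j\psi_{R_j},f_0\Big)+2p/N.\tag{3.2}$$

Let $F(\xi)=\frac12\sum_i\log(g_\xi/f_0)(X_i)+n\{1-A(g_\xi,f_0)\}$. For fixed $\xi$, the mean of $e^{F(\xi)}$ is $(Ae^{1-A})^n\le1$, where $A=A(g_\xi,f_0)$. Thus $\int e^Fd\Pi\le e^t$ with probability at least $1-e^{-t}$. On this event, Jensen's inequality gives
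$$E_\nu F\le\mathrm{KL}(\nu\,\|\,\Pi)+t\tag{3.3}$$
simultaneously for all distributions $\nu$ under which $F$ is bounded below.

*Step 2. A distribution $\nu$ for each $G$.* Call component $j$ *negligible* if $B(Q_j,I)>J(\Sigma_j)+T$. Otherwise call it *near* if $B_j\le12L$, and *far* if $B_j>12L$.

We take $\nu$ to be a product over $j$. For a negligible component, use the prior conditioned on $w_j=0$. For the others, let $k_j$ attain the minimum in $B_j$, let $b_j=\max\{m,\lceil8m^2/(8+B_j)\rceil\}$, and draw $R_j\sim\nu_{Q_j,a_j}$, where
$$\text{near: }\ a_j=m^2+n\pi_j,\ \ w_j=(\lceil N\pi_j\rceil+1)/N;\qquad\text{far: }\ a_j=b_j,\ \ w_j=0.$$
Write $\zeta_j=m^2/(2a_j)$ and $\phi_j=\psi_{Q_j}$.

For a near component $\zeta_j\le1/2$, so $\pi_je^{\zeta_j}\le\pi_j(1+2\zeta_j)\le\pi_j+1/N\le w_j$. Lemma 3 gives
$$E_\nu\log(w_j\psi_{R_j})\ge\log(\pi_j\phi_j).\tag{3.4}$$
For a far component $\zeta_j\le B_j/8$, and $B_*(R_j)\ge B_j/2-B(R_j,Q_j)$ because $\sqrt B$ is a metric. Lemma 3 gives
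$$E_\nu\log\{e^{B_*(R_j)-3L}\psi_{R_j}\}\ge B_j/2-2\zeta_j-3L+\log\phi_j\ge\log\phi_j.$$
By (2.4), the negligible components together contribute at most $e^{-T}V$ to $f_G$. The map $(z_j)\mapsto\log\sum e^{z_j}$ is convex and increasing, so
$$E_\nu\log g_\xi(x)\ge\log f_G(x)\quad\text{for every }x.\tag{3.5}$$

*Step 3. The affinity.* Let $\tilde f=f_G+\sum_{\rm near}(w_jE_\nu\psi_{R_j}-\pi_j\phi_j)$. By (3.4), $\tilde f\ge f_G$. Also $\int\tilde f=1+\delta$ with $\delta\le2p/N$. Thus $h^2(\tilde f,f_G)\le\delta$ and $h^2(\tilde f,f_0)\ge h^2(f_G,f_0)/2-\delta$. Since $2A(\tilde f,f_0)=2+\delta-h^2(\tilde f,f_0)$, concavity and (3.2) yield
$$E_\nu A(g_\xi,f_0)\le1-h^2(f_G,f_0)/4+4p/N.\tag{3.6}$$

*Step 4. The divergence.* A negligible component contributes $\log2$ to $\mathrm{KL}(\nu\|\Pi)$. For the others, $b_jB_j\le mB_j+8m^2$. For near ones, $a_j/b_j\le(1+N\pi_j)(1+B_j)$. By Lemma 3, each near or far component contributes at most
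$$2mB_j+\log p+Cm^2\big[1+\log(1+N\pi_j)+\log\{1+\min(B_j,L)\}\big].$$
For these components, (2.3) and (2.5) give $B_j\le J(\Sigma_j)+T+2\Lambda+m$. By concavity, $\sum_j\log(1+N\pi_j)\le p\log(1+N/p)$. Since $L=\log p+\log(eN/p)$,
$$\log\{1+\min(B_j,L)\}\le\log\{1+\min(B_j,\log p)\}+\log(eN/p).$$
Substituting these bounds, (3.5) and (3.6) in (3.3) proves the theorem. ∎

### 3.3 Consistency of the PMLE when $D=o(n)$

**Theorem 2.** *Let $d\ge1$, $D=o(n)$ and $G_0\in\mathcal G(\kappa)$, and assume C1–C3. Suppose that $pl_n(G_n)\ge pl_n(G_0)-\eta_n$ with $\eta_n=o(n)$. Then, almost surely for all large $n$,*
$$nh^2(f_{G_n},f_0)\le C(1+\kappa)\Big\{D+pd^2\log\frac n{pd^2}+\log n\Big\}+2\{pc_n-p_n(G_0)+\eta_n\}.$$
*In particular, $h(f_{G_n},f_0)\to0$ almost surely, and every PMLE is strongly consistent.*

*Proof.* Apply Theorem 1 with $t=2\log n$ and use the Borel–Cantelli lemma. By C3, $p_n(G)+4m\sum_jJ(\Sigma_j)\le pc_n$. Bounding $\min(B_j,\log p)$ by $\log p$ gives the inequality. Its right side is $o(n)$ because $x\log(1/x)\to0$ as $x\to0$. ∎

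The same argument shows that $\sup_\Gamma pl_n$ is finite, so near-maximizers exist.

**Corollary 1.** *If in addition $p$, $d$ and $G_0$ are fixed, the mixing distribution $G_n$ converges weakly to $G_0$ almost surely.*

*Proof.* Fix a sample path on which $h(f_{G_n},f_0)\to0$. Every subsequence has a further subsequence along which the weights converge and each component either converges or has $B(Q_j,I)\to\infty$. By (2.1), components of the second kind have vanishing affinity with $f_0$. The others therefore converge to a mixture of mass at most one whose affinity with $f_0$ is one. This mixture is $f_0$. Finite normal mixtures are identifiable (Yakowitz and Spragins, 1968), so the claim follows. ∎

## 4. Necessity of the Growth Condition

### 4.1 The range in which every estimator fails

The first case below is the lower bound of Ashtiani et al. (2020), proved again to keep the parameters in $\mathcal G(\kappa)$. The second uses thin components along random hyperplanes, in analogy with unions of lines in Vapnik–Chervonenkis theory (Eisenstat, 2009).

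**Theorem 3.** *Let $d\ge2$ and $n=O\{pd(d+\log p)\}$ along a subsequence. There is an $\eta>0$ such that, for large $n$ in the subsequence and any density estimator $\hat f$, some $G_0\in\mathcal G(20)$ has $P\{h(\hat f,f_0)>\eta\}\ge1/2$.*

*Proof.* We use Fano's inequality (Tsybakov, 2009, Chapter 2) in the following form. Suppose that $S$ densities are more than $2\eta$ apart, and each has divergence at most $\beta$ from a common density. Then, under one of them, the error exceeds $\eta$ with probability at least $1-(n\beta+\log2)/\log S$. Choose $K\ge1$ with $n\le Kpd\max(d,\log p)$.

*Case 1: $d\ge\log p$.* Put $\varepsilon^2=1/(64K)$. Take equal weights, means $10^3\varepsilon^{-2}pj\,e_1$, and covariances $I+\varepsilon T_j/d$, where the $T_j$ are symmetric matrices of signs. By convexity, the divergence from the mixture with all $T_j=0$ is at most $\varepsilon^2$.

The Varshamov–Gilbert bound gives $e^{pd^2/16}$ choices, any two of which differ in at least a quarter of the free signs. Two such choices satisfy $p^{-1}\sum_j\|\Sigma_j-\Sigma_j'\|_F^2\ge\varepsilon^2/2$. All eigenvalues are at most $3/2$, so strong concavity of $\log|\cdot|$ gives $B(\Sigma_j,\Sigma_j')\ge\|\Sigma_j-\Sigma_j'\|_F^2/18$. By (2.1) and (2.2), the two mixtures have affinity at most $1-\varepsilon^2/144+\varepsilon^2/400$, where the last term covers components with different means. Fano's inequality applies.

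*Case 2: $d<\log p$.* Here $p\to\infty$. Put $k=p-1$ and $\sigma=1/(100k)$. Let $\theta=(u,b)$ be uniform on the product of the unit sphere and $[-1,1]$. Let $\phi_\theta$ be the density of $N(bu,I-(1-\sigma^2)uu^\top)$, and let $S_\theta=\{x:|u^\top x-b|\le3\sigma\}$.

For independent $\theta,\theta'$, put $\omega(\theta,\theta')=\int_{S_{\theta'}}\phi_\theta$. Its average over $b'$ is at most $3\sigma$. Also $\omega\le3\sigma/|\sin\vartheta|$, where $\vartheta$ is the angle between $u$ and $u'$.

Condition on $\theta$, and split $\sum_{j\le k}\omega(\theta,\theta_j')$ according to whether $|\sin\vartheta_j|\le\sqrt\sigma$. By (2.6), the part with small angles has mean at most $0.03\,\sigma^{(d-1)/2}$. The other part is a sum of independent terms in $[0,3\sqrt\sigma]$ with total mean at most $0.03$. The Markov and Chernoff inequalities give, for large $p$,
$$P\Big\{\sum_j\omega(\theta,\theta_j')\ge1/4\Big\}\le0.24\,\sigma^{(d-1)/2}+e^{-1/(50\sqrt\sigma)}\le p^{-d/4}.\tag{4.1}$$

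Let $F'=k^{-1}\sum_j\phi_{\theta_j'}$. Direct integration gives $\int\phi_\theta^2/\phi_0\le e/\sigma$. Also $E\phi_\theta\le3\phi_0$, because the density of $b$ is at most three times that of $N(0,1-\sigma^2)$. Hence $E\int F'^2/\phi_0\le300$. Call $(\theta_j')$ *regular* if $\int F'^2/\phi_0\le1200$ and the conditional probability of the event in (4.1), given $(\theta_j')$, is at most $4p^{-d/4}$. Regular vectors have probability at least $1/2$.

Fix a regular vector, and form $F$ from independent $\theta_1,\dots,\theta_k$. The set $\bigcup_jS_{\theta_j'}$ has $F'$-mass at least $8/9$. Its $F$-mass is at most $5/8$, except with probability $2^k(4p^{-d/4})^{k/2}$. A maximal family of regular vectors whose mixtures are more than $1/4$ apart in total variation therefore has at least $\frac12(p^{d/8}/4)^k\ge e^{pd\log p/10}$ members.

The corresponding densities $(1-w)\phi_0+wF'$ are at least $w/4$ apart in $h$, and their divergences from $\phi_0$ are at most $1200w^2$. Fano's inequality applies for a small constant $w$. In both cases the mixtures lie in $\mathcal G(20)$ for large $n$. ∎

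### 4.2 Spurious clusters

It remains to consider subsequences along which, for a constant $K\ge1$,
$$pd(d+\log p)=o(n),\qquad n\le Kpd^2\log\log(3p).\tag{4.2}$$
Put $\ell=\log p$. Then $\ell\to\infty$ and $\ell=o(d\log\ell)$. Define
$$r=\lfloor d/2\rfloor,\quad s=\ell^{2/3},\quad M=\Big\lfloor\frac{r^2\log\ell}{100s}\Big\rfloor,\quad\lambda=\log(n/M)+s,\quad z=1-e^{-2\lambda/r},\quad p_2=\lfloor p/4\rfloor.$$
It follows that $M\to\infty$, $M+\ell=o(r^2)$, $\lambda/\ell\to1$ and $pM\sqrt\ell/n\to0$.

For an orthogonal $r\times r$ matrix $O$, let $\phi_O$ be the centered normal density with covariance
$$\Sigma_O=\begin{pmatrix}I&\sqrt z\,O\\\sqrt z\,O^\top&I\end{pmatrix}.$$
When $d$ is odd, append an independent standard normal coordinate. The eigenvalues of the displayed matrix are $1\pm\sqrt z$, so $\|\log\Sigma_O\|_1\le d+2\lambda$. Under $\phi_O$, the variable $\log(\phi_O/\phi_0)$ has mean $\lambda$ and variance $rz\le2\lambda$.

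**Lemma 5.** *Assume (4.2) and $f_0\ge\phi_0/2$. Let $C_O$ be open sets, jointly measurable in $O$ and $x$, such that $\int_{C_O}\phi_O\ge2/3$ and $\phi_O\le e^{\lambda+3\sqrt\lambda}\phi_0$ on $C_O$. With probability tending to one, some $p_2$ of these sets together contain at least $p_2M/2$ observations.*

The proof combines a weak second moment bound with concentration, a device due to Frieze (1990).

*Proof. Step 1. Overlaps.* Let $k_O$ be $\phi_O$ conditioned on $C_O$, and put $\Omega(O,O')=\int k_Ok_{O'}/f_0$. Gaussian integration gives
$$\int\phi_O\phi_{O'}/\phi_0=|I-zO^\top O'|^{-1},\qquad A(\phi_O,\phi_{O'})=\Big|I+\frac z{1-z}\Delta\Big|^{-1/2},$$
where $\Delta=(O-O')^\top(O-O')/4$ has eigenvalues in $[0,1]$. By concavity of the logarithm, the affinity is at most $\exp(-\lambda\,\mathrm{tr}\,\Delta/r)$. On $C_O\cap C_{O'}$ we have $\sqrt{\phi_O\phi_{O'}}\le e^{\lambda+3\sqrt\lambda}\phi_0$. Therefore $\Omega(O,O')\le5Y(O^\top O')$, where
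$$Y(O)=\min\big[|I-zO|^{-1},\ \exp\{\lambda+3\sqrt\lambda-\lambda\|O-I\|_F^2/(4r)\}\big].$$

*Step 2. A moment bound.* Put $\gamma=10M/n\le1/p$. We claim that, for Haar distributed $O$,
$$E(1+\gamma Y)^M\le\exp\{o(M)/p\}.\tag{4.3}$$
Let $v=-\log(1-z^2)$. Then $v\le\min(2\lambda/r,4\lambda^2/r^2)$, and Lemma 4 gives $EY^k\le e^{vk^2}$ for integers $k\ge1$. We split $E\{(1+\gamma Y)^M-1\}$ into four ranges.

(a) The range $Y\le\sqrt\ell$ contributes at most $e^{M\gamma\sqrt\ell}-1$.

(b) On $\sqrt\ell<Y\le\sqrt p$, the integrand is at most $M\gamma Ye^{M/\sqrt p}\le M\gamma Y^k$, with $k=1+\lceil M/\sqrt p\rceil$. Here $vk\le4\lambda/r+4\lambda^2/\sqrt p=o(\log\ell)$. The contribution is at most $M\gamma\,\ell^{-k/2}e^{4vk^2}\le M\gamma$.

(c) On $\sqrt p<Y\le1/\gamma$, the integrand is at most $2^M$. Markov's inequality with $k=\lfloor\ell/(4v)\rfloor$ gives $P(Y>\sqrt p)\le e^{-\ell^2/(32v)}\le e^{-r^2/200}$. The contribution is at most $1/p$.

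(d) If $Y>1/\gamma$, then $\|O-I\|_F^2\le8sr/\lambda$. By Lemma 4 this has probability at most $e^{-r^2\log\ell/30}$. The integrand is at most $e^{2sM}\le e^{r^2\log\ell/50}$. The contribution is again at most $1/p$.

Since $p\gamma\sqrt\ell\to0$ and $M\to\infty$, (4.3) follows.

*Step 3. The second moment.* Let $\mathbf O'=(O_1',\dots,O_{p_2}')$ be independent Haar matrices, and put
$$S(\mathbf O')=E_O\Big\{1+\gamma\sum_kY(O^\top O_k')\Big\}^M.$$
By (4.3) and $1+\sum a_k\le\prod(1+a_k)$, we have $\bar S=ES=e^{o(M)}$. Let $\iota$ be a uniform random injection from $\{1,\dots,p_2\}\times\{1,\dots,M\}$ into $\{1,\dots,n\}$. Define a function of the sample by
$$Z=E_{\mathbf O,\iota}\Big[1\{S(\mathbf O)\le2\bar S\}\prod_{j,i}(k_{O_j}/f_0)(X_{\iota(j,i)})\Big].$$
Then $EZ\ge1/2$.

To compute $EZ^2$, take an independent copy $(\mathbf O',\iota')$ and integrate over the sample. Each coincidence $\iota(j,i)=\iota'(k,i')$ gives a factor $\Omega(O_j,O_k')$, and all other factors are one. Reveal the values of $\iota$ in turn. At least $n/2$ indices are always available, so the factor for $(j,i)$ has conditional mean at most $1+(2M/n)\sum_k\Omega(O_j,O_k')$. Dropping the indicator for $\mathbf O$ and integrating over the $O_j$, we get
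$$EZ^2\le E\big[1\{S(\mathbf O')\le2\bar S\}S(\mathbf O')^{p_2}\big]\le(2\bar S)^{p_2}.$$
Thus $P(Z>0)\ge(EZ)^2/EZ^2\ge e^{-o(p_2M)}$.

*Step 4. Concentration.* Let $W$ be the largest number of observations covered by $p_2$ sets $C_O$. Changing one observation changes $W$ by at most one, and the event $W\ge b$ is certified by $b$ observations. For such a variable, Talagrand's inequality states that
$$P(W\le b-t\sqrt b)\,P(W\ge b)\le e^{-t^2/4}$$
(Alon and Spencer, 2008, Theorem 7.7.1). Take $b=p_2M$ and $t=\sqrt b/2$. Since $Z>0$ implies $W\ge b$, the lemma follows. ∎

### 4.3 Inconsistency under an arbitrary additive penalty

**Theorem 4.** *Assume (4.2), and let the penalty be nonrandom and satisfy C1. There are constants $\delta,c>0$, depending only on $K$, and a sequence $G_0\in\mathcal G(20)$ with the following property. For large $n$ in the subsequence, with probability at least $1/2$,*
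$$\sup\{pl_n(G):h^2(f_G,f_0)\le\delta\}\le\sup_\Gamma pl_n-cn.$$

The true mixture will consist of one heavy component and many light pairs. Any accurate fit can be improved by merging the pairs and spending the freed components on spurious clusters. We give the pairs the covariance that the penalty likes least, so the penalty cannot resist this exchange.

*Proof.* If $\tilde p_n$ is unbounded above, the right side is infinite, because a component of weight zero may have any covariance. So assume that it is bounded above. We use constants $\varepsilon\le1/8$, $K_1\ge1$, $w$ and $\delta$. They are chosen in this order, as specified below.

*Step 1. The true mixture.* Let $\alpha$ be the supremum of the affinity between a univariate normal density and $\frac12N(-1,1)+\frac12N(1,1)$. This affinity is continuous, never equals one, and tends to zero as the parameter leaves compact sets. Hence $\alpha<1$. Define $B_0$ by $\sqrt2e^{-B_0/2}=(1-\alpha)/4$.

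The function $\Sigma\mapsto\sup\{\tilde p_n(\Sigma'):B(\Sigma',\Sigma)<B_0\}$ is lower semicontinuous. On the compact set $\mathcal S$ consisting of $I$ and all the $\Sigma_O$, it attains its minimum $\tau$ at some $\Sigma_0$.

Let $p_1=\lfloor(p-1)/2\rfloor$. For $1\le g\le p_1$, let $F_g$ be the equal mixture of the two distributions $N(gp^9e_1\pm\Sigma_0^{1/2}e_1,\Sigma_0)$. Put $F_0=\phi_0$, $u_0=1-w$, $u_g=w/p_1$, and
$$f_0=\sum_{g=0}^{p_1}u_gF_g.$$
If $p$ is even, add a copy of $\phi_0$ with weight zero. Then $G_0\in\mathcal G(20)$. By (2.2), components of different $F_g$ satisfy $B>16\ell$.

*Step 2. The structure of an accurate fit.* Let $h^2(f_G,f_0)\le\delta$. Assign component $j$ of $G$ to group $g$ if $B(Q_j,Q_{0k})\le4\ell$ for a component $k$ of $F_g$. Since $\sqrt B$ is a metric, no component is assigned twice. Let $f^{(g)}$ be the part of $f_G$ in group $g$, and let $v_g$ be its mass. By (2.1),
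$$1-\delta/2\le A(f_G,f_0)\le\sum_g\sqrt{u_g}\,A(f^{(g)},F_g)+1/p.\tag{4.4}$$

Call component $j$ *close* if $B_j<B_0$. Call a group $g\ge1$ *matched* if it consists of exactly two components, both close. Call it *deficient* if it has at most two components and is not matched.

Affinity cannot decrease under projection, so every normal density has affinity at most $\alpha$ with $F_g$ for $g\ge1$. A component that is not close has affinity at most $(1-\alpha)/4$ with $F_g$. A deficient group thus has $A(f^{(g)},F_g)\le\alpha'\sqrt{v_g}$, where $\alpha'=(1+\alpha)/2$. If $q$ groups are deficient, (4.4) and the Cauchy–Schwarz inequality give
$$w(1-\alpha'^2)\,q/p_1\le\delta+2/p,\qquad1-v_0\le\delta+2\sqrt w+2/p.$$

Suppose that $k$ groups are matched. The remaining $p_1-q-k$ groups have at least three components each, so $2k+3(p_1-q-k)\le p\le2p_1+2$. It follows that $p-2k\le6q+6$.

Write $f_G=f_{\rm m}+f_{\rm r}$, where $f_{\rm m}$ is the part in matched groups. Take $w=\{\varepsilon/(4K_1)\}^2$ and then $\delta$ small. For large $n$,
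$$f_{\rm r}\text{ has at most }\varepsilon p\text{ components},\qquad\int f_{\rm m}\le\varepsilon/K_1.\tag{4.5}$$
By (2.2), every component of $f_{\rm m}$ has $\tilde p_n(\Sigma_j)\le\tau$. If $\tau=-\infty$, the theorem is proved. Otherwise, compactness gives a Borel map $\Sigma\mapsto\Sigma^*$ on $\mathcal S$, with finite range, such that
$$B(\Sigma,\Sigma^*)<B_0,\qquad\tilde p_n(\Sigma^*)>\tau-1.$$

*Step 3. The fit is large at few observations.* Apply Lemma 2 with $T=2\ell$ to each component of $f_{\rm r}$, and put $f^\circ=\sum(\pi_j+1/p)\phi_j^\circ$. Then $f^\circ\ge\min(f_{\rm r},p\phi_0)$ and $\int f^\circ\le2$.

The function $f_0+K_1f_{\rm m}+\varepsilon f^\circ$ has $2p$ components and mass at most $1+3\varepsilon$. All of these components have $J=O(d+\ell)$, and all but $\varepsilon p$ of them are close. Normalize this function and apply Theorem 1, with $2p$ in place of $p$ and $t=\ell$. By (4.2), with probability tending to one and uniformly over the fits $G$ under consideration,
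$$\sum_iH_i\le CK\varepsilon\,pd^2\log\ell,\qquad H_i=\log\Big\{1+\frac{K_1f_{\rm m}+\varepsilon f^\circ}{f_0}(X_i)\Big\}.\tag{4.6}$$

*Step 4. The replacement components.* If two normal densities satisfy $B(Q,Q')\le B_0+1$, then
$$\int\phi\log^2(\phi/\phi')\le C.\tag{4.7}$$
To see this, standardize $\phi$. By (2.2), $|\mu'|$ and $\|\Sigma'-I\|_F$ are bounded, and the eigenvalues of $\Sigma'$ are bounded away from zero. The quadratic function $\log(\phi/\phi')$ therefore has bounded mean and variance.

Put
$$F^*=(1-w)\phi(\cdot\,;0,I^*)+\frac w{p_1}\sum_{g\ge1}\phi(\cdot\,;gp^9e_1,\Sigma_0^*),\qquad U_i=\log^+\frac{f_0}{K_1\varepsilon F^*}(X_i).$$
The function $(a,b)\mapsto a\log^+(a/b)$ is jointly convex, so (4.7) gives $EU_i\le C/\log(K_1\varepsilon)$ for $K_1\varepsilon>1$, whatever the value of $w$. Choose $K_1$ so that this bound is at most $\varepsilon/4$. Then $\sum_iU_i\le\varepsilon n$ with probability at least $3/4$.

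Next let $\phi_O^*=\phi(\cdot\,;0,\Sigma_O^*)$, and let $C_O$ be the set where
$$|\log(\phi_O/\phi_0)-\lambda|<3\sqrt\lambda,\qquad\phi_O^*>e^{-\sqrt\lambda}\phi_O,\qquad f_0<2\phi_0.$$
Under $\phi_O$, the first condition fails with probability at most $2/9$, by Chebyshev's inequality. The second fails with probability $o(1)$, by (4.7). If the first holds and the third fails, then $\bar F=p_1^{-1}\sum_{g\ge1}F_g\ge e^{-2\lambda}\phi_O$. By (2.1) and (2.2), this has probability at most $e^\lambda A(\phi_O,\bar F)\le e^{\lambda-8\ell}\sqrt p\to0$.

Lemma 5 thus supplies $O_1,\dots,O_{p_2}$ whose sets cover at least $p_2M/2$ observations. Put $F_{\rm s}=p_2^{-1}\sum_j\phi_{O_j}^*$.

*Step 5. The exchange.* Define $G'$ by
$$f_{G'}=(1-2\varepsilon)f_{\rm r}+\varepsilon F_{\rm s}+\varepsilon'F^*,$$
where $\varepsilon'\ge\varepsilon$ makes the total mass one. By (4.5), this uses at most $\varepsilon p+p_2+p_1+1\le p$ components. Fill any remaining places with components of weight zero and covariance $I^*$. Every removed component had penalty at most $\tau$, and every new one has penalty above $\tau-1$. Hence $p_n(G')\ge p_n(G)-p$.

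At every point,
$$\frac{f_G}{f_{G'}}\le\frac1{1-2\varepsilon}\Big(1+\frac{f_{\rm m}}{\varepsilon F^*}\Big)\le e^{4\varepsilon}\Big(1+\frac{K_1f_{\rm m}}{f_0}\Big)\max\Big(1,\frac{f_0}{K_1\varepsilon F^*}\Big).$$
Thus $\log(f_{G'}/f_G)(X_i)\ge-4\varepsilon-H_i-U_i$ for all $i$.

Now consider a covered observation. Since $\varepsilon/p_2\ge M/n$, we have $f_{G'}\ge e^{s-4\sqrt\lambda}\phi_0\ge e^{s/2}\phi_0$ there. If also $H_i\le s/8$, then $K_1f_{\rm m}+\varepsilon f^\circ\le2e^{s/8}\phi_0$. In that case $f^\circ<p\phi_0$, so $f_{\rm r}\le f^\circ$ and $f_G\le e^{s/4}\phi_0$. The log-likelihood of such an observation increases by at least $s/4$. There are at least $p_2M/2-8\sum_iH_i/s$ of them.

Combining these bounds with (4.6), for large $n$ we obtain
$$pl_n(G')\ge pl_n(G)+\frac{p_2Ms}8-3\sum_iH_i-5\varepsilon n-p\ge pl_n(G)+(10^{-5}-CK\varepsilon)\,pd^2\log\ell.$$
Choose $\varepsilon$ so that $CK\varepsilon\le10^{-6}$. By (4.2), the gain is at least $cn$. The three events used above do not depend on $G$, and they hold together with probability at least $3/4-o(1)$. ∎

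We can now state the complete result.

**Theorem 5.** *Let $d\ge2$. The following statements are equivalent.*

1. *$pd\{d\log\log(3p)+\log p\}=o(n)$.*
2. *With the penalty (3.1), every PMLE is strongly consistent in Hellinger distance, for every $\kappa$ and every sequence $G_0\in\mathcal G(\kappa)$.*
3. *For some nonrandom penalty satisfying C1, some PMLE is consistent in probability in Hellinger distance, for every sequence $G_0\in\mathcal G(20)$.*

*In statement 2, the existence of a PMLE for large $n$ is part of the assertion.*

*Proof.* Theorem 2 shows that 1 implies 2, and 2 clearly implies 3. If 1 fails, then $n=O(D)$ along a subsequence. Along a further subsequence, either $n=O\{pd(d+\log p)\}$ or (4.2) holds. Theorem 3 contradicts statement 3 in the first case, and Theorem 4 does so in the second. ∎

## 5. Concluding Remarks

For $d\ge2$ and true mixtures in the classes $\mathcal G(\kappa)$, the quantity (1.1) is the exact consistency threshold for nonrandom additive covariance penalties, and the simple penalty (3.1) attains it. Counting parameters would suggest $pd^2$, which is too small whenever $p\to\infty$. When $\log p=o(d)$, all eigenvalues of the matrices $\Sigma_O$ tend to one. Guarding against small variances therefore does not by itself prevent spurious fits in high dimension.

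Several questions are not settled here. We have not proved necessity for $d=1$, and we do not claim that the rate in Theorem 2 is optimal. In the range (4.2), our negative result does not cover other estimators, nor penalties that depend on the data, involve the weights or means, or couple different components. Finally, the results concern global near-maximizers, and they do not say whether the EM algorithm finds one.

## References

Alexandrovich, G. (2014). A note on the article "Inference for multivariate normal mixtures" by J. Chen and X. Tan. *J. Multivariate Anal.* **129**, 245–248.

Alon, N. and Spencer, J. H. (2008). *The Probabilistic Method*, 3rd edition. Wiley.

Ashtiani, H., Ben-David, S., Harvey, N. J. A., Liaw, C., Mehrabian, A. and Plan, Y. (2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM* **67**. arXiv:1710.05209.

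Chen, J. (2017). Consistency of the MLE under mixture models. *Statist. Sci.* **32**, 47–63.

Chen, J. and Tan, X. (2009). Inference for multivariate normal mixtures. *J. Multivariate Anal.* **100**, 1367–1383.

Chen, J., Tan, X. and Zhang, R. (2008). Inference for normal mixtures in mean and variance. *Statist. Sinica* **18**, 443–465.

Ciuperca, G., Ridolfi, A. and Idier, J. (2003). Penalized maximum likelihood estimator for normal mixtures. *Scand. J. Statist.* **30**, 45–59.

Eisenstat, D. (2009). $k$-fold unions of low-dimensional concept classes. *Inform. Process. Lett.* **109**, 1232–1234.

Frieze, A. M. (1990). On the independence number of random graphs. *Discrete Math.* **81**, 171–175.

Genovese, C. R. and Wasserman, L. (2000). Rates of convergence for the Gaussian mixture sieve. *Ann. Statist.* **28**, 1105–1127.

Hathaway, R. J. (1985). A constrained formulation of maximum-likelihood estimation for normal mixture distributions. *Ann. Statist.* **13**, 795–800.

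Hosseini, R. and Sra, S. (2015). Matrix manifold optimization for Gaussian mixtures. *Adv. Neural Inform. Process. Syst.* **28**.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27**, 887–906.

Langford, J. and Shawe-Taylor, J. (2002). PAC-Bayes and margins. *Adv. Neural Inform. Process. Syst.* **15**.

Lecestre, A. (2023). Robust estimation in finite mixture models. *ESAIM Probab. Stat.* **27**, 402–460.

Maugis, C. and Michel, B. (2011). A non asymptotic penalized criterion for Gaussian mixture model selection. *ESAIM Probab. Stat.* **15**, 41–68.

McLachlan, G. J. and Peel, D. (2000). *Finite Mixture Models*. Wiley.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Sra, S. (2016). Positive definite matrices and the S-divergence. *Proc. Amer. Math. Soc.* **144**, 2787–2797. Theorem numbering as in arXiv:1110.1773.

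Tanaka, K. (2009). Strong consistency of the maximum likelihood estimator for finite mixtures of location-scale distributions when penalty is imposed on the ratios of the scale parameters. *Scand. J. Statist.* **36**, 171–184.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Weyl, H. (1939). *The Classical Groups*. Princeton University Press.

Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. *Ann. Math. Statist.* **39**, 209–214.

Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* **34**, 2180–2210.
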